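# SHARP LOWER ERROR BOUNDS FOR THE MIXED FINITE ELEMENT METHOD IN OPTIMAL TORSION DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carstensen, Günther, and Rabus approximate the stress in the relaxed two-material torsion problem by lowest-order Raviart–Thomas elements with a piecewise constant Yosida parameter $\varepsilon$. Their a priori estimates have order $1/2$ in the mesh size $H$ and in $\varepsilon$. This paper proves that both orders are attained, for the load $f=1$ on every convex polygon whose optimal design uses both materials. For small constant $\varepsilon$, the worst discretization error over a suitable class of shape-regular, quasi-uniform meshes has the exact order $H/\sqrt{H+\varepsilon}$, and the worst total error is at least of order $H^{2/3}$. For $\varepsilon|_T=\alpha h_T^\beta$, every initial triangulation has quasi-uniform bisection refinements on which the total error has the exact order $(H+\alpha H^\beta)^{1/2}$. On all these meshes the best-approximation error is $O(H)$.

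## 1. Introduction

This paper determines the worst-case convergence rate of the mixed finite element method of Carstensen, Günther, and Rabus [6]. The model problem is the relaxed design of a two-material bar of maximal torsion stiffness. It consists in minimizing the degenerate convex energy
$$E_0(v):=\int_\Omega\big(\varphi_0(|\nabla v|)-v\big)\,dx\qquad\text{for }v\in H^1_0(\Omega).$$
On a convex polygon the stress $\sigma$ belongs to $H^1$, so its Raviart–Thomas interpolant converges with order one. For the regularized stress $\sigma_\varepsilon$ and its discretization $\sigma_{\varepsilon h}$, however, [6, Theorems 5.1 and 5.2] give only
$$\|\sigma-\sigma_\varepsilon\|\lesssim\|\sqrt\varepsilon\,\sigma\|\qquad\text{and, for }\sigma_\varepsilon\in H^1,\qquad\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|\lesssim H^{1/2}.\tag{1.1}$$

The authors of [6] expect no better rate in $H$ when microstructure occupies a positive area, but prove no lower bound. The same reduction appears for the unstabilized hybrid high-order method [9, Remark 4.5]. Order one is known when the dual density has a Lipschitz gradient [4], which fails as $\varepsilon\to0$. A stabilized discontinuous Galerkin method attains the full order for piecewise smooth solutions [10]. I know of no earlier lower bound that decides whether the loss in (1.1) belongs to the method or to its analysis.

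It belongs to the method. Let $\Omega$ be any convex polygon whose optimal design uses both materials, in the sense of (2.1) below.

- For small constant $\varepsilon\ge0$, the worst case over a suitable quasi-uniform class of meshes satisfies
$$\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|\approx \frac{H}{\sqrt{H+\varepsilon}},\qquad \|\sigma-\sigma_{\varepsilon h}\|\gtrsim\varepsilon+\frac H{\sqrt{H+\varepsilon}}\gtrsim H^{2/3}$$
(Theorem 5.1). The Crouzeix–Raviart method of [7] has the exact worst-case order $1/2$ on this class.
- For the ansatz $\varepsilon|_T=\alpha h_T^\beta$ of [6, Algorithm 6.1], suitable quasi-uniform bisection refinements of any initial mesh give $\|\sigma-\sigma_{\varepsilon h}\|\approx(H+\alpha H^\beta)^{1/2}$ (Theorem 6.1). Thus no $\alpha,\beta$ improve on the worst-case order $1/2$ of the choice $\alpha=\beta=1$ proposed in [6, Remark 6.2]. The same meshes show that the first estimate in (1.1) is sharp.

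Both constructions use the fact that, in the microstructure zone, the dual energy is stiff in the direction of $\sigma$. The stream function of the error is therefore almost rigid along level lines of the primal solution. A mesh that alternates between thin layers along these lines makes it oscillate across them.

Layered meshes go back to Peterson's example for transport equations [16]. The rigidity of bands of flat triangles is known from [2, 13], and locking in anisotropic diffusion from [3]. In contrast to [2, 13], the angles here stay fixed as $H\to0$.

Sections 2 and 3 introduce the problem and its discretization. Section 4 studies the exact solution. Sections 5 and 6 state and prove the two theorems.

Throughout, $\|\cdot\|_\omega$ is the $L^2(\omega)$ norm and $\|\cdot\|:=\|\cdot\|_\Omega$. We write $\operatorname{Curl}\psi:=(\partial_2\psi,-\partial_1\psi)$, $\operatorname{curl}\tau:=\partial_1\tau_2-\partial_2\tau_1$, $n^\perp:=(-n_2,n_1)$, and $y^\pm:=\max\{\pm y,0\}$. Constants hidden in $\lesssim$ and $\approx$ are independent of $H$ and $\varepsilon$.

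## 2. Preliminaries

### 2.1. The design problem and its regularization

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon. Let $0<\mu_1<\mu_2$ and $0<t_1<t_2$ with $k:=\mu_2t_1=\mu_1t_2$. Define $\varphi_0(0):=0$ and
$$\varphi_0'(t):=\begin{cases}\mu_2t&\text{for }0\le t\le t_1,\\ k&\text{for }t_1\le t\le t_2,\\ \mu_1t&\text{for }t_2\le t.\end{cases}$$
For $0\le\varepsilon\le1$, set $\Phi_\varepsilon(F):=\varphi_0(|F|)+\varepsilon|F|^2/2$. Up to an additive constant, its conjugate $\Phi_\varepsilon^*$ is the Yosida regularization of [6, section 2.2]. For piecewise constant $\varepsilon$, let
$$E_\varepsilon(v):=\int_\Omega(\Phi_\varepsilon(\nabla v)-v)\,dx,\qquad J_\varepsilon(\tau):=\int_\Omega\Phi^*_\varepsilon(\tau)\,dx.$$
The unique minimizer of $J_\varepsilon$ in $Q:=\{\tau\in H(\operatorname{div},\Omega):\operatorname{div}\tau=-1\}$ is $\sigma_\varepsilon=D\Phi_\varepsilon(\nabla u_\varepsilon)$, where $u_\varepsilon$ minimizes $E_\varepsilon$ in $H^1_0(\Omega)$. We write $\sigma:=\sigma_0$ and let $u=u_0$ be the minimizer of $E_0$ with the least $\|\nabla u\|$.

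The **standing assumption** is that the solution $w\in H^1_0(\Omega)$ of $-\Delta w=1$ satisfies
$$\|\nabla w\|_{L^\infty(\Omega)}>k.\tag{2.1}$$
If it fails, then $w/\mu_2$ is a minimizer and the design uses a single material. Condition (2.1) holds whenever $k<|\Omega|/|\partial\Omega|$. This covers the square and the octagon of [6, section 6], where $k$ is about $0.18$ and $0.34$.

### 2.2. Estimates for $\Phi_\varepsilon$ and $\Phi_\varepsilon^*$

Since $\mu_1t\le\varphi_0'(t)\le\mu_2t$, we have $\Phi^*_\varepsilon(\tau)\approx|\tau|^2$ and
$$0\le\Phi_\varepsilon^*(\tau)-\Phi_{\varepsilon'}^*(\tau)\le(\varepsilon'-\varepsilon)|\tau|^2/(2\mu_1^2)\qquad\text{for }\varepsilon\le\varepsilon'.\tag{2.2}$$
The Fenchel gap $\mathcal G_\varepsilon(F,\tau):=\Phi_\varepsilon(F)+\Phi_\varepsilon^*(\tau)-F\cdot\tau\ge0$ satisfies
$$\int_\Omega\mathcal G_\varepsilon(\nabla v,\tau)\,dx=E_\varepsilon(v)+J_\varepsilon(\tau)\qquad\text{for }v\in H^1_0(\Omega),\ \tau\in Q.\tag{2.3}$$
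For $p\in[t_1,t_2]$, define the nonnegative sublinear function
$$\pi_p(y):=(t_2-p)y^++(p-t_1)y^-.$$

**Lemma 2.1.** *Let $F=pn$ with $p\ge0$ and $|n|=1$. Set $e:=\tau-D\Phi_\varepsilon(F)$ and $\mathcal G:=\mathcal G_\varepsilon(F,\tau)$.*

*(i) We have $|e|^2\lesssim\mathcal G$. If $\varepsilon>0$, then $\mathcal G\lesssim(n\cdot e)^2/\varepsilon+|e|^2$.*

*(ii) If $p\in[t_1,t_2]$, then $\mathcal G\le\pi_p(n\cdot e)+C|e|^2$. Otherwise*
$$\mathcal G\lesssim|e|^2+|n\cdot e|\,1_{\{|n\cdot e|\ge|\varphi_0'(p)-k|\}}.$$

*(iii) If $p,\,p+r\in[t_1,t_2]$, then $\mathcal G\ge ry-\varepsilon r^2/2$ both for $y=n\cdot e$ and for $y=|\tau|-k-\varepsilon p$.*

*Proof.* We have $\mathcal G=b^*(e)$, where
$$b(X):=\Phi_\varepsilon(F+X)-\Phi_\varepsilon(F)-D\Phi_\varepsilon(F)\cdot X.$$
Let $b_1(r):=\varphi_0(|p+r|)-\varphi_0(p)-\varphi_0'(p)r\ge0$. The bounds $\varphi_0'(t)\ge\mu_1t$ and $D^2\Phi_\varepsilon\le\mu_2+1$ give
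$$b_1(X\cdot n)+\tfrac\varepsilon2(X\cdot n)^2+\tfrac{\mu_1}2(X\cdot n^\perp)^2\le b(X)\le\tfrac{\mu_2+1}2|X|^2.$$
Conjugation proves (i) and $\mathcal G\le b_1^*(n\cdot e)+C|e|^2$.

The derivative of $b_1^*$ has slope at most $1/\mu_1$, apart from jumps of height $t_2-t_1$ at $\pm k-\varphi_0'(p)$. The jump at $-k-\varphi_0'(p)$ matters only if $|n\cdot e|\ge k$, and then contributes $O(|e|^2)$. This proves (ii).

Finally, $\Phi_\varepsilon^*(\tau)\ge(p+r)|\tau|-\Phi_\varepsilon((p+r)n)$ yields
$$\mathcal G\ge(p+r)|\tau|-p\,n\cdot\tau-r(k+\varepsilon p)-\varepsilon r^2/2.$$
Both claims in (iii) follow from $|\tau|\ge n\cdot\tau$. ∎

Lemma 2.1(i) and (2.2)–(2.3) recover the regularization estimate of [6] in the form
$$\|\sigma-\sigma_\varepsilon\|^2\lesssim J_0(\sigma_\varepsilon)-J_0(\sigma)\le J_0(\sigma_\varepsilon)-J_\varepsilon(\sigma_\varepsilon)\lesssim\|\varepsilon\|_\infty.\tag{2.4}$$

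## 3. Mixed discretizations

Let $\mathbb T(H,\kappa)$ be the set of conforming triangulations $\mathcal T$ of $\Omega$ with $\operatorname{diam}T\le H$ and $|T|\ge\kappa H^2$ for all $T\in\mathcal T$. For fixed $\kappa>0$, these meshes are shape-regular and quasi-uniform. Set $h_T:=|T|^{1/2}$.

The set $Q(\mathcal T):=Q\cap RT_0(\mathcal T)$ consists of the fields with continuous normal components and
$$\tau_h|_T=c_T-x/2,\qquad c_T\in\mathbb R^2.\tag{3.1}$$
For $\varepsilon\ge0$ piecewise constant on $\mathcal T$, the discrete stress $\sigma_{\varepsilon h}$ minimizes $J_\varepsilon$ in $Q(\mathcal T)$ [6, Theorem 4.1]. Comparison with $-x/2$ shows $\|\sigma_{\varepsilon h}\|\lesssim1$ on every mesh.

Let $\Pi$ be the $L^2$ projection onto piecewise constants. The one-point quadrature version $\hat\sigma_{\varepsilon h}$ minimizes $J_\varepsilon(\Pi\,\cdot)$ in $Q(\mathcal T)$. By [7] or [4, Proposition 3.1], $\Pi\hat\sigma_{0h}$ is the stress of the Crouzeix–Raviart method. For both $\tau_h=\sigma_{\varepsilon h}$ and $\tau_h=\hat\sigma_{\varepsilon h}$, Jensen's inequality gives
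$$J_\varepsilon(\Pi\tau_h)\le J_\varepsilon(\xi_h)\qquad\text{for all }\xi_h\in Q(\mathcal T).\tag{3.2}$$

The Fortin interpolation $I_F$ maps $Q\cap H^1$ into $Q(\mathcal T)$ and satisfies
$$\|\tau-I_F\tau\|_T\le C\operatorname{diam}(T)\|D\tau\|_T,\tag{3.3}$$
where $C$ depends only on an upper bound, less than $\pi$, for the angles of $T$ [1].

## 4. Structure of the exact solution

This section adapts known ideas. The $H^1$ regularity of the stress, locally or on smooth domains, is due to [8, 11]. The necessity of microstructure on smooth simply connected domains other than discs is due to [15, 11]. Uniqueness, continuity of the stress, and the geometry of level lines for such functionals are studied in [12, 14]. Proofs are included because we need polygons and bounds that are uniform in $\varepsilon$.

### 4.1. Regularity and microstructure

**Lemma 4.1.** *For constants $0<\varepsilon\le1$,*
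$$\|\sigma_\varepsilon\|_{H^1(\Omega)}+\sqrt\varepsilon\,\|D^2u_\varepsilon\|\lesssim1.$$
*The gradient $\nabla u_\varepsilon$ is continuous, and*
$$\operatorname{osc}_{B(x,r)}\nabla u_\varepsilon\lesssim\|D^2u_\varepsilon\|_{B(x,2r)}\qquad\text{if }B(x,2r)\subset\Omega.\tag{4.1}$$
*Moreover, $u_\varepsilon\to u$ in $H^1_0(\Omega)$ as $\varepsilon\to0$, and $\sigma\in H^1(\Omega)\cap C(\Omega)$.*

*Proof.* First replace $\Omega$ by a smooth convex subdomain. Replace $\varphi_0$ by a smooth $\varphi$, quadratic near $0$, with $0\le\varphi''\le\mu_2$ and $\varphi'(t)\ge\mu_1t$. The equation is uniformly elliptic, so its solution $v\ge0$ and stress $\tau$ are smooth up to the boundary.

On the boundary, with outer normal $\nu$ and curvature $\varkappa\ge0$, the field $\tau$ is normal and $\nu\cdot(D\tau)\nu=-1-\varkappa\,\tau\cdot\nu$. Since $\operatorname{div}\tau$ is constant and $\partial_\nu v\le0$,
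$$\int D\tau:D^2v\,dx=\oint\partial_\nu v\,(-1-\varkappa\,\tau\cdot\nu)\,ds\le\frac1{\mu_1}\oint|\tau\cdot\nu|\,ds\le\frac{|\Omega|}{\mu_1}.$$
The integrand on the left dominates both $\varepsilon|D^2v|^2$ and $|D\tau|^2/(\mu_2+1)$. By strong monotonicity, $v\to u_\varepsilon$ in $H^1_0(\Omega)$ as the smoothing is removed. This proves the first estimate.

Difference quotients of $u_\varepsilon$ solve homogeneous, uniformly elliptic equations in divergence form. By De Giorgi's theorem and the maximum principle, $\nabla u_\varepsilon$ is continuous and
$$\nabla u_\varepsilon(B)\subset\operatorname{conv}\nabla u_\varepsilon(\partial B)\qquad\text{for all discs }B\Subset\Omega.$$
For $g\in H^1(B(x,R))$, the Courant–Lebesgue lemma gives a concentric disc $B$ of radius between $r$ and $R$ with
$$\operatorname{osc}_{\partial B}g\lesssim(\log(R/r))^{-1/2}\|Dg\|_{B(x,R)}.$$
The choice $g=\nabla u_\varepsilon$ proves (4.1).

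Now take $g=\sigma_\varepsilon$, fix $x'\in\partial B$, and set $\eta:=\operatorname{osc}_{\partial B}\sigma_\varepsilon$. The function $\mathcal G_\varepsilon(\cdot,\sigma_\varepsilon(x'))$ is convex, so Lemma 2.1(i)–(ii) gives
$$\sup_B|\sigma_\varepsilon-\sigma_\varepsilon(x')|^2\lesssim\max_{\partial B}\mathcal G_\varepsilon(\nabla u_\varepsilon,\sigma_\varepsilon(x'))\lesssim\eta+\eta^2.$$
Hence the $\sigma_\varepsilon$ are locally equicontinuous, and (2.4) yields $\sigma\in H^1(\Omega)\cap C(\Omega)$.

Finally, $E_\varepsilon(u_\varepsilon)\le E_\varepsilon(u)$ shows that $\|\nabla u_\varepsilon\|\le\|\nabla u\|$ and that every weak limit of $u_\varepsilon$ minimizes $E_0$. The limit is therefore $u$, and the convergence is strong. ∎

Since $\mu_1|\nabla u_\varepsilon|\le|\sigma_\varepsilon|$, the gradients $\nabla u_\varepsilon$ are bounded in $L^4(\Omega)$, and $u\in C(\overline\Omega)$ is locally Lipschitz. Set $a_\varepsilon:=\varphi_0'(|\nabla u_\varepsilon|)/|\nabla u_\varepsilon|\in[\mu_1,\mu_2]$, with the value $\mu_2$ where the gradient vanishes. Then $\sigma_\varepsilon=(a_\varepsilon+\varepsilon)\nabla u_\varepsilon$.

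**Lemma 4.2.** *The microstructure zone $M:=\{t_1<|\nabla u|<t_2\}$ has positive area.*

*Proof.* Suppose not, so that $a_0\in\{\mu_1,\mu_2\}$ a.e. Choose $b\in C^1(\mathbb R)$ with $b(\mu_i)=\mu_i$ and $b'(\mu_i)=0$ for $i=1,2$. For $\psi\in C^\infty(\overline\Omega)$, the orthogonality $\nabla u_\varepsilon\perp\operatorname{Curl}(b(a_\varepsilon)\psi)$ gives
$$\int_\Omega b(a_\varepsilon)\nabla u_\varepsilon\cdot\operatorname{Curl}\psi\,dx=\int_\Omega\psi\,b'(a_\varepsilon)\operatorname{curl}\sigma_\varepsilon\,dx.$$
By Lemma 4.1, the limit $\varepsilon\to0$ yields $\sigma\perp\operatorname{Curl}\psi$. Hence $\sigma\in\nabla H_0^1(\Omega)$, that is, $\sigma=\nabla w$.

The analytic function $P:=|\nabla w|^2-k^2$ is negative at a maximum point of $w$ and positive somewhere by (2.1). So there is a point near which it takes both signs. There $\nabla w\ne0$, and we use analytic coordinates $(w,y)$ on a rectangle.

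Since $\nabla u=\nabla w/a_0$, both $u$ and $a_0$ depend only on $w$. Also $a_0=\mu_1$ on $\{P>0\}$ and $a_0=\mu_2$ on $\{P<0\}$. The projections of these two sets onto the $w$-interval are thus open, nonempty, and disjoint. Consequently $P$ vanishes on an arc of some level set $\{w=c\}$ with $c>0$.

By analyticity, $P=0$ on the whole component of $\{w=c,\ \nabla w\ne0\}$ containing this arc. That component is therefore compact, and so is an analytic Jordan curve. Serrin's theorem [17] states that a smooth bounded domain whose torsion function has constant normal derivative is a disc. Hence $w=\text{const}-|x-x_0|^2/4$ inside the curve, and by analyticity in all of $\Omega$. This is impossible on a polygon. ∎

For constant $\varepsilon\ge0$, we have $|\sigma_\varepsilon|=k+\varepsilon|\nabla u_\varepsilon|$ on $\{t_1\le|\nabla u_\varepsilon|\le t_2\}$. Almost everywhere on this set,
$$\big|\nabla|\sigma_\varepsilon|\big|\le r_\varepsilon:=\varepsilon|D^2u_\varepsilon|,\qquad\text{where }r_0:=0\text{ and }\|r_\varepsilon\|\lesssim\sqrt\varepsilon.\tag{4.2}$$

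### 4.2. Level lines

This subsection is needed only in section 6. Write $\nabla u=pn$ with $p\ge0$ and $|n|=1$, and set $Z:=\{x\in\Omega:|\sigma|=k\}$. From (4.2) and $\operatorname{div}\sigma=-1$,
$$(D\sigma)n^\perp=-n^\perp\qquad\text{a.e. on }Z.\tag{4.3}$$

**Lemma 4.3.** *For every $g\in L^\infty(Z)$,*
$$\inf_{\zeta\in C^\infty(\overline\Omega)}\int_Z\pi_p(n\cdot\operatorname{Curl}\zeta-g)\,dx=0.$$

*Proof.* The set $\mathcal K:=\{r\in L^\infty(Z):t_1\le p+r\le t_2\}$ is convex and weak-$*$ compact. By the minimax theorem, the infimum equals
$$\max_{r\in\mathcal K}\inf_\zeta\int_Zr\,(n\cdot\operatorname{Curl}\zeta-g)\,dx.$$
The inner infimum is $-\infty$ unless $1_Zrn=\nabla z$ for some $z\in H^1_0(\Omega)$. It suffices to show that such a $z$ vanishes.

The field $\nabla|z|$ is parallel to $\sigma$ and vanishes outside $Z$. By (4.3), the function $\psi:=x_1\sigma_2-x_2\sigma_1\in H^1(\Omega)$ satisfies $\sigma\cdot\operatorname{Curl}\psi=-\sigma\cdot(\sigma+x)$ on $Z$. Therefore
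$$0=\int_\Omega\nabla|z|\cdot\operatorname{Curl}\psi\,dx=-\int_\Omega\nabla|z|\cdot(\sigma+x)\,dx=\int_\Omega|z|\,dx.\qquad∎$$

Near any point of $Z$, after a rotation, continuity of $\sigma$ gives $\partial_2u\ge k/(2\mu_2)$. Thus $x\mapsto(x_1,\lambda):=(x_1,u(x))$ is a bi-Lipschitz map from a neighborhood, compactly contained in $\Omega$, onto a rectangle. We call it a *chart* and identify sets with their images.

**Lemma 4.4.** *There are a chart and constants $C_*,d_0>0$ with the following property. For each $0<d<d_0$, the chart contains a rectangle $R=X\times Y$ with $0\notin\overline Y$ and a measurable subset $G=X\times Y_0\subset R$ such that*
$$t_2-2d\le p\le t_2-d\quad\text{and}\quad|D\sigma|\le C_*\qquad\text{a.e. on }G,\tag{4.4}$$
$$\int_{R\setminus G}(1+|D\sigma|^2)\,dx\le d^3|R|.\tag{4.5}$$

*Proof.* Cover $Z$ by countably many charts. For Lipschitz $\psi$ with compact support in a chart,
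$$\int\psi\operatorname{curl}\sigma\,dx=\int a_0\nabla u\cdot\operatorname{Curl}\psi\,dx=-\iint a_0\,\partial_{x_1}\psi\,dx_1\,d\lambda,$$
where $\partial_{x_1}$ is taken at fixed $\lambda$. Hence $\partial_{x_1}a_0\in L^2$. So $\bar p:=k/a_0=\min\{\max\{p,t_1\},t_2\}$ has a representative that is continuous along almost every level line in the charts.

In a chart, fix an interval $X$ with rational endpoints. Let $Y_X$ be the set of levels $\lambda$ with $t_1<\bar p<t_2$ on $X\times\{\lambda\}$. By (4.3), the $H^1$ function $c:=x+\sigma$ is constant on $X\times\{\lambda\}$ for a.e. $\lambda\in Y_X$.

For a.e. pair $x_1,x_1'\in X$, the $H^1$ function $c(x_1,\cdot)-c(x_1',\cdot)$ thus vanishes a.e. on $Y_X$, and so does its derivative. Hence $b:=\partial_\lambda c$ is independent of $x_1$ on $X\times Y_X$. There
$$\mathrm{Id}+D\sigma=b\otimes\nabla u,\qquad\text{and taking the trace gives}\qquad 1/p=b\cdot n.$$

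It follows that, for a.e. $\lambda\ne0$, each component $\Gamma$ of $\{u=\lambda,\ t_1<\bar p<t_2\}$ lies on a circle $x=c-kn$, and $b$ is constant on $\Gamma$. In particular, $D\sigma$ is bounded on $\Gamma$. The positive function $b\cdot n$ is strictly concave in arclength, so $p$ has no maximum on $\Gamma$. But $\overline\Gamma$ is a compact subset of $Z$. Therefore $p$ tends to $t_2$ at an endpoint of $\Gamma$.

By Lemma 4.2, such arcs exist for a set of levels of positive measure. By countability, we can fix one chart and constants $C_*,d_0$ such that a non-null set of levels has a subarc in this chart on which $|D\sigma|\le C_*$ and $p$ takes all values in $(t_2-2d_0,t_2)$.

For $d<d_0$, there is then a rational interval $X$ for which the set $Y_1$ of levels satisfying (4.4) a.e. on $X\times\{\lambda\}$ has positive measure. Choose a nonzero point of $Y_1$ that is a Lebesgue point of
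$$\lambda\mapsto1_{\{\lambda\notin Y_1\}}\int_X(1+|D\sigma|^2)\,dx_1.$$
A short interval $Y$ around it and $Y_0:=Y\cap Y_1$ satisfy (4.5). ∎

## 5. Error analysis for constant regularization

**Theorem 5.1.** *Let $\Omega$ be a convex polygon satisfying (2.1), and let $\alpha\ge0$. There are $\kappa,\varepsilon_0,H_0>0$ such that the following holds for $0<H\le H_0$.*

*(a) Every constant $\varepsilon\in[0,\varepsilon_0]$ satisfies*
$$\sup_{\mathcal T\in\mathbb T(H,\kappa)}\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|\approx\frac H{\sqrt{H+\varepsilon}},$$
$$\sup_{\mathcal T\in\mathbb T(H,\kappa)}\|\sigma-\sigma_{\varepsilon h}\|\approx\|\sigma-\sigma_\varepsilon\|+\frac H{\sqrt{H+\varepsilon}}\gtrsim\varepsilon+\frac H{\sqrt{H+\varepsilon}}\gtrsim H^{2/3}.$$

*(b) There is a single $\mathcal T\in\mathbb T(H,\kappa)$ on which $\|\sigma-\sigma_{\varepsilon h}\|\approx H^{1/2}$ for every piecewise constant $\varepsilon$ with $0\le\varepsilon\le\alpha H$.*

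*Both statements also hold with $\hat\sigma_{\varepsilon h}$ in place of $\sigma_{\varepsilon h}$.*

Since $\|\hat\sigma_{0h}-\Pi\hat\sigma_{0h}\|\lesssim H$, part (b) gives the exact order $1/2$ for the Crouzeix–Raviart stress. The theorem follows from a statement about almost minimizers.

**Proposition 5.2.** *Given $A\ge1$, there are $K\ge A$ and $\kappa,c,\varepsilon_0>0$ with the following property. For $H>0$ and constant $\varepsilon$ with $\ell:=KH\le\varepsilon\le\varepsilon_0$, there is $\mathcal T\in\mathbb T(H,\kappa)$ such that every $\tau_h\in Q(\mathcal T)$ with*
$$J_\varepsilon(\tau_h)\le\min_{Q(\mathcal T)}J_\varepsilon+A\ell^2/\varepsilon\tag{5.1}$$
*satisfies $\|\sigma_{\varepsilon'}-\tau_h\|\ge cH/\sqrt\varepsilon$ for all constants $\varepsilon'\in[0,\varepsilon_0]$.*

*Proof.* We choose parameters $\theta,\gamma,s,\varepsilon_0$ in this order, each sufficiently small in terms of its predecessors, with $2\pi/\gamma$ and $1/s$ integers. Set
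$$K:=\theta\gamma^3/s.$$
Constants in $\lesssim$ may depend on $A$ but not on these four parameters. Constants $C_\gamma$ may also depend on $\theta$ and $\gamma$. In particular, $K$ can be made larger than any $C_\gamma$.

*Step 1: a window of directions.* By Lemma 4.2, we can fix $d>0$, a disc $B(x_0,\varrho)\subset\Omega$, a function $\chi\in C_c^\infty(B_0;[0,1])$ with $B_0:=B(x_0,\varrho/4)$, and a Lipschitz function $g_0:\mathbb R\to[0,1]$ vanishing outside $(t_1+d,t_2-d)$, such that
$$m:=\int_\Omega\chi\,g_0(|\nabla u|)\,dx>0.$$
Split $g_0(|F|)$ into $2\pi/\gamma$ nonnegative Lipschitz functions $g_j(F)$ that vanish outside the sectors
$$\Sigma_j:=\{F:\ t_1+d<|F|<t_2-d,\ |\arg F-j\gamma|<\gamma\}.$$
Set $m_j:=\int\chi\,g_j(\nabla u)\,dx$.

Since $\operatorname{div}\sigma=-1$, each level set of the vector field $\sigma$ is null. Since $|\sigma|=k$ on $M$, it follows that $\max_jm_j\to0$ as $\gamma\to0$. The indices with $m_j\ge m\gamma/(4\pi)$ carry at least half of $m$, so their number tends to infinity. Each vector lies in at most two sectors. By Lemma 4.1, for small $\gamma$ and each $\varepsilon\le\varepsilon_0$, one of these indices satisfies
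$$\|D\sigma_\varepsilon\|_U\le\theta,\qquad\int_\Omega\chi\,g_j(\nabla u_\varepsilon)\,dx\gtrsim\gamma,\qquad\text{where }U:=\{\nabla u_\varepsilon\in\Sigma_j\}.\tag{5.2}$$
The index may depend on $\varepsilon$, but it ranges over a finite set, so all constants below are uniform.

Drop the index and rotate the coordinates so that the directions in $\Sigma$ are $(\sin\vartheta,\cos\vartheta)$ with $\gamma<\vartheta<3\gamma$. Let $\varepsilon'\in[0,\varepsilon_0]$. On $\{\nabla u_{\varepsilon'}\in\Sigma\}$, put $q:=\partial_1u_{\varepsilon'}/\partial_2u_{\varepsilon'}\in(\gamma,4\gamma)$. By (4.2),
$$q\,\partial_i\sigma_{\varepsilon',1}+\partial_i\sigma_{\varepsilon',2}=O(r_{\varepsilon'})\qquad\text{for }i=1,2.$$
Together with $\operatorname{div}\sigma_{\varepsilon'}=-1$, this gives
$$\partial_1\sigma_{\varepsilon',2}=q-q^2\partial_2\sigma_{\varepsilon',1}+O(r_{\varepsilon'})\qquad\text{a.e. on }\{\nabla u_{\varepsilon'}\in\Sigma\}.\tag{5.3}$$
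The exact derivative $\partial_1\sigma_2$ is thus of size $\gamma$. The mesh will force its discrete counterpart to be much smaller on thin layers.

*Step 2: the mesh.* Let $N:=\lceil\operatorname{diam}(\Omega)/H\rceil$ and $h:=\varrho/N$, so that $2h\le H\lesssim h$. Let $S$ be the axis-parallel square of side $\varrho$ centered at $x_0$. Build a background mesh as follows.

- Fix a triangulation of $\Omega\setminus S$ that has the four sides of $S$ as edges. Divide each of its triangles into $N^2$ congruent ones.
- Divide $S$ into $N^2$ squares. Cut those not touching $\partial S$ into rectangles of width $h$ and height $sh$. Color the nodes of this grid even and odd like a checkerboard, and cut each rectangle along the diagonal joining its even nodes.
- In each remaining square, join the center to all nodes on its boundary.

The angles inside $S$ are at most $3\pi/4$. So (3.3) holds on this mesh with a constant $C_\gamma$ independent of $s$.

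Each interior odd node is the center of a rhombus with diagonals $2h$ and $2sh$, made of four right triangles. These rhombi cover $B_0$. To *lock* a rhombus means to remove its short diagonal. This leaves two flat triangles, called *caps*, of area $sh^2$. Any choice of locked rhombi gives a mesh in $\mathbb T(H,\kappa)$, where $\kappa>0$ is independent of $H$ and $\varepsilon$.

Set $\delta:=h/\sqrt\varepsilon$, and note that $\delta/\sqrt\varepsilon\le1/K$. Let $f_0:=\chi\,g(\nabla u_\varepsilon)$, and let $f_1$ be the mollification, with radius $h$, of $x\mapsto\min_{|x'-x|\le3h}f_0(x')$. Then $0\le f_1\le f_0$, and $f_1(x)>0$ implies $\overline B(x,2h)\subset U\cap B_0$. Moreover,
$$|f_0-f_1|(x)+h|\nabla f_1(x)|\lesssim\operatorname{osc}_{B(x,4h)}f_0.$$
By (4.1), Fubini's theorem, and Lemma 4.1,
$$\|f_0-f_1\|+h\|\nabla f_1\|\le C_\gamma h(1+\|D^2u_\varepsilon\|)\le C_\gamma\delta.$$

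For a shift $y\in[0,1]$, set
$$v:=u_\varepsilon/\delta-y,\qquad\rho:=f_1\,\big(1-8\operatorname{dist}(v,\mathbb Z)\big)^+.$$
The mean of $\int\rho\,dx$ over $y$ is $\frac18\int f_1\,dx$. By (5.2), we can fix $y$ so that
$$0\le\rho\le g(\nabla u_\varepsilon)\le1,\qquad\int_\Omega\rho\,dx\gtrsim\gamma,\qquad\|\nabla\rho\|\le C_\gamma/\delta.\tag{5.4}$$

Define $\mathcal T$ by locking all rhombi contained in $U\cap B_0\cap\{\operatorname{dist}(v,\mathbb Z)\le1/4\}$, and let $\Lambda$ be their union. If $\rho(x)>0$, then $|v-v(x)|\le2t_2\sqrt\varepsilon\le1/8$ on $\overline B(x,2h)$. Hence every closed rhombus that meets $\{\rho>0\}$ is locked.

*Step 3: a competitor with small energy.* Let $z$ be bounded and continuous on $\mathbb R^2$ with $z(F)=1/(F_1F_2)$ on $\Sigma$. Fix $\zeta\in C_c^\infty(\Omega)$ with $\|\zeta-z(\nabla u)\|\le\theta\gamma^2$. For small $\varepsilon_0$, we then have $\|\zeta-z(\nabla u_\varepsilon)\|\le2\theta\gamma^2$.

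Let $W$ be smooth and $1$-periodic with $W''=1$ on $[-1/4,1/4]$. Define
$$\phi:=\delta^2\zeta\,W(v),\qquad\tau:=\sigma_\varepsilon+\operatorname{Curl}\phi\in Q\cap H^1.$$
Let $n$ be a unit field with $\nabla u_\varepsilon=|\nabla u_\varepsilon|n$. Since $n\cdot\operatorname{Curl}v=0$,
$$\|n\cdot\operatorname{Curl}\phi\|+\sqrt\varepsilon\,\|\nabla\phi\|\le C_\gamma(\delta^2+\sqrt\varepsilon\,\delta)\le C_\gamma h.\tag{5.5}$$
Lemma 4.1 also gives
$$\|D^2\phi-\zeta W''(v)\,\nabla u_\varepsilon\otimes\nabla u_\varepsilon\|\le C_\gamma\delta/\sqrt\varepsilon\le C_\gamma/K,$$
and in particular $\|D\tau\|\le C_\gamma$.

On $\Lambda$ we have $W''(v)=1$ and $z(\nabla u_\varepsilon)(\partial_1u_\varepsilon)^2=q$. So the term $q$ in (5.3) cancels in $\partial_1\tau_2=\partial_1\sigma_{\varepsilon,2}-\partial_1^2\phi$. With (5.2),
$$\|\partial_1\tau_2\|_\Lambda\lesssim\theta\gamma^2+\sqrt\varepsilon+C_\gamma/K\lesssim\theta\gamma^2.$$

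The scaling $x=(h\hat x_1,sh\hat x_2)$ maps a cap to a triangle of fixed shape and size. The field $\hat\tau=(\tau_1,\tau_2/s)$ is a multiple of the Piola transform, which commutes with $I_F$. Thus (3.3) on the scaled caps shows that $\iota:=I_F\tau-\tau$ satisfies
$$\|\iota_1\|_\Lambda+s^{-1}\|\iota_2\|_\Lambda\lesssim h\|D\tau\|+hs^{-1}\|\partial_1\tau_2\|_\Lambda\lesssim\ell/\gamma.$$
Since $|n_1|\le3\gamma$ on $\Lambda$ and $s,\sqrt\varepsilon\le\gamma$, this gives
$$\|n\cdot\iota\|_\Lambda+\sqrt\varepsilon\,\|\iota\|_\Lambda\lesssim\ell.$$
Outside $\Lambda$, (3.3) gives $\|\iota\|_{\Omega\setminus\Lambda}\le C_\gamma h\le\ell$.

With (5.5) and Lemma 2.1(i), we obtain $\int\mathcal G_\varepsilon(\nabla u_\varepsilon,I_F\tau)\,dx\lesssim\ell^2/\varepsilon$. By (2.3) and (5.1), the same bound holds for $\tau_h$. Apply Lemma 2.1(i), and Lemma 2.1(iii) with $r=\pm d\ell/\varepsilon$. For $e:=\tau_h-\sigma_\varepsilon$, this yields
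$$\|e\|\lesssim1,\qquad\int_\Lambda|n\cdot e|\,dx\lesssim\ell.\tag{5.6}$$

*Step 4: locking.* Let $E$ be a slanted edge shared by two caps $T_\pm$. Their union $\omega_E$ is a parallelogram of diameter at most $4h$. By (3.1) and normal continuity, the jump of $\tau_h$ across $E$ is
$$c_{T_+}-c_{T_-}=j_E\,(1,\pm s)\qquad\text{with }j_E\in\mathbb R.$$

Put $\eta:=\sigma_\varepsilon+x/2$, and denote means over $\omega_E$ by bars. Since $\omega_E\subset U$ and $s$ is small compared with $\gamma$, we have $|\bar\sigma_\varepsilon|\lesssim1$ and $\bar\sigma_\varepsilon\cdot(1,\pm s)\gtrsim\gamma$. On $T_\pm$ we have $c_{T_\pm}-\bar\eta=e+\eta-\bar\eta$. Therefore
$$\gamma sh^2|j_E|\lesssim\sum_\pm\int_{T_\pm}|\bar\sigma_\varepsilon\cdot(c_{T_\pm}-\bar\eta)|\,dx\lesssim\int_{\omega_E}\big(|n\cdot e|+|\sigma_\varepsilon-\bar\sigma_\varepsilon||e|+|\eta-\bar\eta|\big)\,dx.$$
The Poincaré constant of a convex set is at most its diameter, and each cap lies in at most two sets $\omega_E$. Summation and (5.6) give
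$$\gamma sh^2\sum_E|j_E|\lesssim\ell+h\lesssim\ell.$$

By (3.1), $\partial_1\tau_{h,2}=0$ inside each triangle. In an integration by parts against $\rho$, horizontal edges do not contribute, and $\rho$ vanishes on all unlocked rhombi. Each slanted edge has vertical extent $sh$, and $\tau_{h,2}$ jumps by $s|j_E|$ across it. Hence
$$\Big|\int_\Omega\tau_{h,2}\,\partial_1\rho\,dx\Big|\le s^2h\sum_E|j_E|\lesssim\frac{s\ell}{\gamma h}\lesssim\theta\gamma^2.\tag{5.7}$$

*Step 5: conclusion.* Outside $\{\nabla u_{\varepsilon'}\in\Sigma\}$, (5.4) gives $\rho\le C_\gamma|\nabla(u_\varepsilon-u_{\varepsilon'})|$. For small $\varepsilon_0$, the $L^2$ norm of $\rho$ on this set is therefore at most $\gamma^3$. By (5.3) and (5.4),
$$\int_\Omega\rho\,\partial_1\sigma_{\varepsilon',2}\,dx\ge\gamma\int_\Omega\rho\,dx-C\gamma^2\Big(\int_\Omega\rho\,dx\Big)^{1/2}-C\gamma^3-C\sqrt{\varepsilon_0}\gtrsim\gamma^2.$$
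The constants here and in (5.7) are independent of $\theta$. For small $\theta$, therefore,
$$\gamma^2\lesssim\Big|\int_\Omega(\sigma_{\varepsilon'}-\tau_h)_2\,\partial_1\rho\,dx\Big|\le C_\gamma\delta^{-1}\|\sigma_{\varepsilon'}-\tau_h\|.$$
Since $\delta\approx H/\sqrt\varepsilon$, the proposition follows. ∎

*Proof of Theorem 5.1.* Let $\tau_h$ be $\sigma_{\varepsilon h}$ or $\hat\sigma_{\varepsilon h}$. For $K\ge\max\{1,\alpha\}$, set $\bar\varepsilon:=\max\{\|\varepsilon\|_\infty,KH\}$ and suppose $\bar\varepsilon\le1$. In both (a) and (b),
$$0\le\bar\varepsilon-\varepsilon\le(KH)^2/\bar\varepsilon.$$
Since $D\Phi^*_{\bar\varepsilon}$ has Lipschitz constant $1/\bar\varepsilon$, (3.1) gives $J_{\bar\varepsilon}(\tau_h)\le J_{\bar\varepsilon}(\Pi\tau_h)+CH^2/\bar\varepsilon$. By (2.2) and (3.2),
$$J_{\bar\varepsilon}(\Pi\tau_h)\le J_\varepsilon(\Pi\tau_h)\le J_\varepsilon(\sigma_{\bar\varepsilon h})\le J_{\bar\varepsilon}(\sigma_{\bar\varepsilon h})+C(KH)^2/\bar\varepsilon.$$
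So $\tau_h$ satisfies (5.1) for the parameter $\bar\varepsilon$, with some $A\ge\max\{1,\alpha\}$ that is independent of $K$ and of the mesh.

Take $K,\kappa,\varepsilon_0$ from Proposition 5.2 and set $H_0:=\varepsilon_0/K$. On the mesh provided for $\bar\varepsilon$,
$$\|\sigma_{\varepsilon'}-\tau_h\|\gtrsim H/\sqrt{\bar\varepsilon}\qquad\text{for all constants }\varepsilon'\in[0,\varepsilon_0].$$
In case (b), $\bar\varepsilon=KH$, so this mesh does not depend on $\varepsilon$.

Conversely, on any mesh in $\mathbb T(H,\kappa)$, comparison with $I_F\sigma_{\bar\varepsilon}$ in (5.1) and Lemma 2.1(i) give $\|\sigma_{\bar\varepsilon}-\tau_h\|\lesssim H/\sqrt{\bar\varepsilon}$. If $\bar\varepsilon=KH$, then $\sigma$, $\sigma_\varepsilon$, and $\sigma_{\bar\varepsilon}$ differ by $O(H^{1/2})$ by (2.4). This proves (b) and the first equivalence in (a).

The second equivalence follows from the triangle inequality, because on the constructed mesh $\|\sigma_\varepsilon-\tau_h\|\lesssim\|\sigma-\tau_h\|$.

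Finally, $|\sigma_\varepsilon|-|\sigma|\ge t_1\varepsilon$ on $M\cap\{|\nabla u_\varepsilon|>t_1\}$. The area of this set tends to $|M|>0$ as $\varepsilon\to0$. Hence $\|\sigma-\sigma_\varepsilon\|\gtrsim\varepsilon$ for small $\varepsilon_0$. The last inequality in (a) follows by distinguishing $\varepsilon\ge H^{2/3}$ from $\varepsilon<H^{2/3}$. ∎

## 6. Error analysis on bisection meshes

The meshes of section 5 contain a fixed but large angle. For the parameter choice of [6], no such angle is needed. Every initial triangulation admits a matching assignment of refinement edges for newest vertex bisection [5], and we fix one.

**Theorem 6.1.** *Let $\Omega$ be a convex polygon satisfying (2.1), let $\mathcal T_0$ be any initial triangulation, and let $\alpha\ge0$ and $\beta>0$. There are $\kappa>0$ and a sequence of bisection refinements $\mathcal T\in\mathbb T(H,\kappa)$ of $\mathcal T_0$, with $H\to0$, on which the choice $\varepsilon|_T=\alpha h_T^\beta$ gives*
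$$\|\sigma-\sigma_{\varepsilon h}\|\approx(H+\alpha H^\beta)^{1/2}.$$
*If $\alpha>0$ and $\beta\le1$, then also $\|\sigma-\sigma_\varepsilon\|\approx\|\sqrt\varepsilon\,\sigma\|\approx H^{\beta/2}$ on these meshes.*

The idea is as follows. By (3.1), $|\sigma_{\varepsilon h}|$ varies by about $h_T$ within each triangle. Where $p$ is close to $t_2$, values above $k$ cost much less energy than values below $k$. Coarse layers therefore carry more flux than the fine layers next to them, and the excess has to escape along the layers.

*Proof.* Set $\ell:=H+\alpha H^\beta$, and use $p,n,Z$ from subsection 4.2. Let $\tau$ be $\sigma_{\varepsilon h}$ or, if $\alpha>0$ and $\beta\le1$, alternatively $\sigma_\varepsilon$. Note that $D\Phi_\varepsilon(\nabla u)=\sigma+\varepsilon\nabla u$. By (2.3) and Lemma 2.1(i), every $\xi_h\in Q(\mathcal T)$ satisfies
$$\|\tau-\sigma-\varepsilon\nabla u\|^2\lesssim\int_\Omega\mathcal G_\varepsilon(\nabla u,\tau)\,dx\le\int_\Omega\mathcal G_\varepsilon(\nabla u,\xi_h)\,dx.\tag{6.1}$$
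For $\xi_h=I_F\sigma$, Lemma 2.1(ii) and (3.3) bound the right-hand side by $C\ell$. This proves the upper bounds.

For the lower bounds, we choose $d$ small, then $K$ large, and finally let $H\to0$. Constants in $\lesssim$ are independent of $d$, $K$, and $H$. Constants $C_d$ may depend on $d$. Take $R=X\times Y$ and $G=X\times Y_0$ from Lemma 4.4, and set $V:=d|R|$.

*Step 1: the mesh.* Start from a uniform refinement of $\mathcal T_0$ with maximal diameter $H$. Divide $Y$ into equal intervals $Y^i$ of length $\delta\in[K\sqrt\ell,2K\sqrt\ell]$. Let $\hat Y^i\subset Y^i$ be the concentric interval of length $d\delta$. The coarse layers are
$$\Lambda:=X\times\bigcup_i\hat Y^i,\qquad|\Lambda|\approx V.$$

Bisect the triangles at distance at least $C_0H$ from $\Lambda$, with conforming closure, until they satisfy $\operatorname{diam}T+\alpha h_T^\beta\le\ell/K$. A closure step creates only triangles within distance $O(H)$ of the marked triangle, and of generation at most one higher [5, 18]. For large $C_0$, the triangles meeting $\Lambda$ therefore remain unchanged. The resulting mesh lies in $\mathbb T(H,\kappa)$ with $\kappa$ independent of $H$.

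The triangles within distance $O(H)$ of $\partial\Lambda$ have total area $O(H/\delta)$, which tends to zero. By (3.3), (4.4), and (4.5), the field $e_0:=I_F\sigma-\sigma-\varepsilon\nabla u$ and the parameter $\varepsilon$ satisfy
$$\|e_0\|_\Lambda^2\lesssim\ell^2V,\qquad\|e_0\|_{\Omega\setminus\Lambda}\lesssim\ell/K,\qquad\int_\Omega\varepsilon\,dx\lesssim\ell V.\tag{6.2}$$

*Step 2: a competitor with small energy.* Set $g:=d^{-1/2}1_G$. Lemma 4.3 gives a smooth $\zeta$, depending only on $d$, with
$$\int_Z\pi_p(n\cdot\operatorname{Curl}\zeta-g)\,dx\le\sqrt d\,V.\tag{6.3}$$
Choose $W\in C_c^\infty(Y;[0,1])$ equal to $1$ on each $\hat Y^i$, supported in the concentric intervals of twice the length, and with $\delta|W'|+\delta^2|W''|\le C_d$. Let $v$ be the mollification of $u$, extended by zero, with radius $\sqrt\ell$. Define
$$\phi:=\ell\,\zeta\,W(v).$$

Since $0\notin\overline Y$, both $W(u)$ and $W(v)$ are supported in a compact set $\Omega'\subset\Omega$ that depends only on $d$. On $\Omega'$,
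$$|v-u|\le C_d\sqrt\ell,\qquad|\nabla v|+\sqrt\ell\,|D^2v|\le C_d,\qquad\|\sigma\cdot\operatorname{Curl}v\|_{\Omega'}\le C_d\sqrt\ell.$$
The last bound follows from $\sigma\in H^1$ and the identity
$$\sigma(x)\cdot\operatorname{Curl}u(x')=(\sigma(x)-\sigma(x'))\cdot\operatorname{Curl}u(x').$$
Consequently,
$$\|\nabla\phi\|\le\frac{C_d\sqrt\ell}K,\qquad\|D^2\phi\|\le\frac{C_d}K,\qquad\|\sigma\cdot\operatorname{Curl}\phi-\ell W(u)\,\sigma\cdot\operatorname{Curl}\zeta\|\le\frac{C_d\ell}K.$$

Take $\xi_h:=I_F(\sigma+\operatorname{Curl}\phi)$ and $e:=\xi_h-\sigma-\varepsilon\nabla u$. By (3.3) and (6.2), $\|e\|^2\le C_d\ell/K^2$. On $\Omega_+:=\{|\sigma|\ge k/2\}$,
$$n\cdot e=\ell W(u)\,n\cdot\operatorname{Curl}\zeta+1_\Lambda\,n\cdot e_0+\eta,\qquad\|\eta\|_{\Omega_+}\le C_d\ell/K.\tag{6.4}$$

We now apply Lemma 2.1(ii). Outside $Z$, the indicator there is supported in a set whose area tends to zero with $H$. Its term contributes $o(\ell)$ on $\Omega_+$, because $\|n\cdot e\|_{\Omega_+}\le C_d\ell$. Outside $\Omega_+$, that term is at most $2|e|^2/k$.

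On $Z$, use (6.3), (6.4), and the sublinearity of $\pi_p$. With $y_0:=\ell W(u)g+1_\Lambda\,n\cdot e_0$, we obtain
$$\int_\Omega\mathcal G_\varepsilon(\nabla u,\xi_h)\,dx\le\int_Z\pi_p(y_0)\,dx+\sqrt d\,\ell V+C_d\ell/K+o(\ell).$$
On $G$ we have $\pi_p(y_0)\le2d\,y_0^++t_2\,y_0^-$. Moreover,
$$\int_Gy_0^+\,dx\lesssim d^{-1/2}\ell V,\qquad y_0^-\le1_\Lambda\big(|e_0|-d^{-1/2}\ell\big)^+\le1_\Lambda\sqrt d\,|e_0|^2/\ell\quad\text{on }G.$$
On $Z\setminus G$, (4.5) and (6.2) give $\int|y_0|\,dx\le|R\setminus G|^{1/2}\|e_0\|_\Lambda\lesssim d\,\ell V$. For large $K$ and small $H$, (6.1) thus yields
$$\|\tau-\sigma\|^2+\int_\Omega\mathcal G_\varepsilon(\nabla u,\tau)\,dx\lesssim\sqrt d\,\ell V.\tag{6.5}$$

*Step 3: the excess flux in the coarse layers.* Set $y:=|\tau|-k-t_2\varepsilon$ and $\mathcal G:=\mathcal G_\varepsilon(\nabla u,\tau)$. On $G$, Lemma 2.1(iii) with $r=d$ and $r=-d^{1/4}$ gives
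$$|\tau|-k\le\mathcal G/d+t_2\varepsilon,\qquad y^-\le d^{-1/4}\mathcal G+3d^{1/4}\ell.$$
By (6.2) and (6.5),
$$\int_G(|\tau|-k)^+\,dx\lesssim d^{-1/2}\ell V,\qquad\int_{\Lambda\cap G}y^-\,dx\lesssim d^{1/4}\ell V.\tag{6.6}$$

Remove from $Y_0$ its part in every interval $Y^i$ with $|Y_0\cap Y^i|<\delta/2$. Call the result $Y_0'$, and set $G':=X\times Y_0'$. This at most doubles $|Y\setminus Y_0|$, so $|R\setminus G'|\lesssim d^2V$. Let $\chi=\chi(x_1)\in C_c^\infty(X;[0,1])$ equal $1$ on the middle half of $X$.

The triangles contained in $\Lambda\cap\{\chi=1\}$ cover an area $\gtrsim V$. On at least half of each such triangle $T$, we have $|y|+\varepsilon\gtrsim\ell$. Indeed, $\varepsilon|_T\gtrsim\alpha H^\beta$, which settles the case $\tau=\sigma_\varepsilon$. For $\tau=\sigma_{\varepsilon h}$, (3.1) gives $y=|x-2c_T|/2-\text{const}$ on $T$. The set $\{|y|<c_0H\}$ then lies in an annulus or disc of radial width at most $4c_0H$. For a small fixed $c_0$, it covers at most half of $T$.

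Now write $|\tau|-k=|y|+t_2\varepsilon-2y^-$. On $Z$ we also have $n\cdot\tau\ge|\tau|-|\tau-\sigma|^2/(2k)$. With (6.5) and (6.6), it follows that
$$\int_{\Lambda\cap G'}\chi\,p\,(n\cdot\tau-k)\,dx\ge(c-Cd^{1/4})\,\ell V,\tag{6.7}$$
where $c>0$ and $C$ are independent of $d$.

*Step 4: conservation of flux.* Define a Lipschitz function $\Psi$ on $Y$ that vanishes at the endpoints of every $Y^i$ by
$$\Psi'=1_{Y_0'}\,(1_{\hat Y^i}-\omega_i)\quad\text{on }Y^i,\qquad\omega_i:=\frac{|Y_0'\cap\hat Y^i|}{|Y_0'\cap Y^i|}\le2d.$$
Here $\omega_i:=0$ if the denominator vanishes. Then $|\Psi|\le\delta$.

The function $\chi(x_1)\Psi(u)$ on $R$, extended by zero, belongs to $H^1_0(\Omega)$. Its gradient is therefore orthogonal to the divergence-free field $\tau-\sigma$. Since $\nabla u\cdot(\tau-\sigma)=p\,(n\cdot\tau-k)$ on $G$,
$$\int_{\Lambda\cap G'}\chi\,p\,(n\cdot\tau-k)\,dx\le2d\,t_2\int_G(|\tau|-k)^+\,dx+C_d\,\delta\,\|\tau-\sigma\|.$$
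By (6.6), the first term on the right is at most $C\sqrt d\,\ell V$. For small $d$, (6.7) gives
$$\ell V\le C_d\,\delta\,\|\tau-\sigma\|.$$
Since $\delta\le2K\sqrt\ell$ and $d,K$ are fixed, $\|\tau-\sigma\|$ is bounded below by a positive multiple of $\sqrt\ell$. For $\alpha>0$, quasi-uniformity gives $\|\sqrt\varepsilon\,\sigma\|\approx H^{\beta/2}$, which completes the proof. ∎

*Remark 6.2.* Both theorems are worst-case statements. The meshes are built from the exact solution, the constant $\kappa$ depends on the data, and in Theorem 5.1(a) the mesh also depends on $\varepsilon$. Faster convergence under uniform or adaptive refinement is not excluded. Nor is it claimed that the order $2/3$ is attained. By Theorem 5.1(a), that question now depends only on the continuous quantity $\|\sigma-\sigma_\varepsilon\|$.

## References

[1] G. Acosta and R. G. Durán, *The maximum angle condition for mixed and nonconforming elements: Application to the Stokes equations*, SIAM J. Numer. Anal., 37 (1999), pp. 18–36.

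[2] I. Babuška and A. K. Aziz, *On the angle condition in the finite element method*, SIAM J. Numer. Anal., 13 (1976), pp. 214–226.

[3] I. Babuška and M. Suri, *On locking and robustness in the finite element method*, SIAM J. Numer. Anal., 29 (1992), pp. 1261–1293.

[4] S. Bartels, *Nonconforming discretizations of convex minimization problems and precise relations to mixed methods*, Comput. Math. Appl., 93 (2021); arXiv:2002.02359.

[5] P. Binev, W. Dahmen, and R. DeVore, *Adaptive finite element methods with convergence rates*, Numer. Math., 97 (2004), pp. 219–268.

[6] C. Carstensen, D. Günther, and H. Rabus, *Mixed finite element method for a degenerate convex variational problem from topology optimization*, SIAM J. Numer. Anal., 50 (2012), pp. 522–543.

[7] C. Carstensen and D. J. Liu, *Nonconforming FEMs for an optimal design problem*, SIAM J. Numer. Anal., 53 (2015), pp. 874–894.

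[8] C. Carstensen and S. Müller, *Local stress regularity in scalar nonconvex variational problems*, SIAM J. Math. Anal., 34 (2002), pp. 495–509.

[9] C. Carstensen and N. T. Tran, *Unstabilized hybrid high-order method for a class of degenerate convex minimization problems*, SIAM J. Numer. Anal., 59 (2021); arXiv:2011.15059.

[10] C. Carstensen and N. T. Tran, *Local discontinuous Galerkin FEM for convex minimization*, arXiv:2604.08246, 2026.

[11] J. Casado-Díaz, *Smoothness properties for the optimal mixture of two isotropic materials: The compliance and eigenvalue problems*, SIAM J. Control Optim., 53 (2015), pp. 2319–2349.

[12] B. Kawohl, J. Stará, and G. Wittum, *Analysis and numerical studies of a problem of shape design*, Arch. Rational Mech. Anal., 114 (1991), pp. 349–363.

[13] V. Kučera, *On necessary and sufficient conditions for finite element convergence*, arXiv:1601.02942, 2016.

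[14] B. Lledos, *A uniqueness result for a two-dimensional variational problem*, Ann. Inst. Fourier, published online 2025, doi:10.5802/aif.3734.

[15] F. Murat and L. Tartar, *Calcul des variations et homogénéisation*, in Les méthodes de l'homogénéisation: théorie et applications en physique, Eyrolles, Paris, 1985, pp. 319–369.

[16] T. E. Peterson, *A note on the convergence of the discontinuous Galerkin method for a scalar hyperbolic equation*, SIAM J. Numer. Anal., 28 (1991), pp. 133–140.

[17] J. Serrin, *A symmetry problem in potential theory*, Arch. Rational Mech. Anal., 43 (1971), pp. 304–318.

[18] R. Stevenson, *The completion of locally refined simplicial partitions created by bisection*, Math. Comp., 77 (2008), pp. 227–241.
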